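# SUPEREFFICIENCY AND THE CHOICE OF LOSS

Claude

*Autonomous unpublished manuscript*

> Consider i.i.d. sampling from a dominated family whose $k$-dimensional parameter can be estimated at rate $n^{-1/2}$. Barron and Hengartner showed, without smoothness assumptions, that the Kullback–Leibler risk bound $k/2n$ can be beaten asymptotically only on a null set. We ask what becomes of this theorem for an $f$-divergence loss, normalized to agree locally with Kullback–Leibler loss. The bound holds in all dimensions if and only if $f$ dominates $\varphi(t)=t\log t-t+1$. In general the best constant is $(\inf f/\varphi+o(1))k/2$ as $k\to\infty$. If $f$ has finite slope $s$ at infinity, the best constant tends to $s/e$. For squared Hellinger distance this gives $1/e$ in place of the regular value $k/4$. On the positive side, the Kullback–Leibler bound survives, up to a factor $1-\delta$, when the log-likelihood ratio and the normalized loss are both capped at $C(\delta)k$. Under an additional Lindeberg condition on the family, the bound $k/2n$ follows for all these losses.

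*AMS subject classifications.* Primary 62F12, 62B10; secondary 94A17, 62G20.

*Key words and phrases.* Superefficiency, $f$-divergence, Hellinger distance, nonregular models, data compression.

## 1. Introduction

Fisher's efficiency bound has two explanations. The classical one approximates the model by a normal experiment. It requires a smooth family, covers many losses, and leads to the theorem of Le Cam (1953) that superefficiency is confined to a null set. The other, due to Barron and Hengartner (1998), starts from the data compression bound of Rissanen (1984, 1986). It requires no smoothness, but it covers only the loss $D(p\|q)=\int p\log(p/q)$. If $\theta\in\mathbb R^k$ is estimable at rate $n^{-1/2}$ and a finiteness condition holds, their theorem says that every sequence of density estimators satisfies

$$\limsup_{n\to\infty}\, n\,\mathbb E_\theta D(p_\theta\|\hat p_n)\ge \frac k2\qquad\text{for almost every }\theta. \tag{1}$$

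Barron and Hengartner raise the possibility of other losses. They point out that their proof depends on the chain rule, which singles out $D$ among the divergences of Ali and Silvey (1966) and Csiszár (1967). We determine how far their conclusion depends on this choice.

**Definition 1** (Divergence loss). A *divergence loss* is
$$D_f(p\|q)=\int q\,f(p/q)\,d\nu,$$
where $f:(0,\infty)\to[0,\infty)$ is convex and $f(t)/(t-1)^2\to1/2$ as $t\to1$. Put $f(0)=f(0+)$, and call $s_f=\lim_{t\to\infty}f(t)/t\in(0,\infty]$ the *slope*. Where $q=0$ the integrand is $s_fp$, with $0\cdot\infty=0$.

Kullback–Leibler loss corresponds to $\varphi(t)=t\log t-t+1$. All divergence losses have the same quadratic approximation in a smooth family, so all have the classical efficiency constant $k/2$.

**Definition 2** (Efficiency constant). Let $c_f(k)$ be the largest $c$ with the following property. For every dominated family with a $\sqrt n$-estimable parameter in $\mathbb R^k$ (Assumption A below), and every estimator sequence,
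$$\limsup_{n\to\infty}\, n\,\mathbb E_\theta D_f(p_\theta\|\hat p_n)\ge c\qquad\text{for almost every }\theta .$$

Smooth families give $c_f(k)\le k/2$. For example, take $k$ independent Bernoulli coordinates with means in $[1/4,3/4]$, and clip the sample means to that interval. Our results are expressed through

$$\gamma_f(L)=\inf_{0<t\le e^L,\ t\ne1}\frac{f(t)}{\varphi(t)}\in(0,1],\qquad \gamma_f=\inf_L\gamma_f(L).$$

We prove that, for every divergence loss,

$$\lim_{k\to\infty}\frac{c_f(k)}{k/2}=\gamma_f\qquad\text{and}\qquad\lim_{k\to\infty}c_f(k)=\frac{s_f}{e}. \tag{2}$$

Moreover, $c_f(k)=k/2$ for all $k$ exactly when $f\ge\varphi$. If $f$ grows at most polynomially at $0$, then $c_f(k)$ is of exact order $k\gamma_f(k)$. Thus the likelihood ratios that matter in dimension $k$ are those up to exponential size in $k$. The table lists some consequences. Here $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $f_\alpha(t)=(t^\alpha-\alpha t+\alpha-1)/(\alpha(\alpha-1))$.

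| Loss | $f(t)$ | $c_f(k)$ as $k\to\infty$ |
|---|---|---|
| Kullback–Leibler | $\varphi(t)$ | $=k/2$ |
| Symmetrized Kullback–Leibler | $\frac12(t-1)\log t$ | $\sim k/4$ |
| $\chi^2/2$ | $\frac12(t-1)^2$ | $\sim k/4$ |
| Power divergence, $\alpha>1$ | $f_\alpha(t)$ | $\sim k/(2\alpha)$ |
| Power divergence, $0<\alpha<1$ | $f_\alpha(t)$ | $\to 1/((1-\alpha)e)$ |
| $2h^2$ | $2(\sqrt t-1)^2$ | $\to 2/e$ |
| Reversed Kullback–Leibler | $t-1-\log t$ | $\to 1/e$ |

For $\alpha>1$ we have used $\alpha f_\alpha\ge\varphi$, with equality at $0$.

The lower bounds must cover estimators whose Kullback–Leibler risk is infinite, for which the chain rule gives nothing. We use the estimator to simulate its own data, and restart the simulation at geometrically spaced sample sizes. This strengthens (1) to a theorem about bounded losses, the setting of Le Cam's original result. The upper bounds come from families in which one estimator is superefficient at every parameter value.

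We do not find the exact value of $c_f(k)$ for fixed $k$ unless $f\ge\varphi$. For example, the classical Hellinger bound fails for every $k\ge2$, but the case $k=1$ remains open. For cumulative risk we obtain the exact constant in every dimension.

Section 2 proves the bound for bounded losses and discusses earlier work. Section 3 gives the matching construction. Section 4 proves the second limit in (2), and Section 5 draws a nonparametric consequence. Two elementary lemmas are in the Appendix.

## 2. Efficiency under bounded losses

Throughout, $X_1,X_2,\dots$ are i.i.d. on a space with a countably generated $\sigma$-field. Densities are taken with respect to a $\sigma$-finite measure $\nu$, which we may assume is a probability measure. An estimator $\hat p_n$ is a probability density that is jointly measurable in its argument and in $X^n=(X_1,\dots,X_n)$. It need not belong to the family $\{p_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$.

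The hypotheses of Barron and Hengartner (1998) are as follows.

**Assumption A** (Estimability). For each bounded $K\subset\Theta$ there are estimators $\tilde\theta_n$ such that $\sqrt n(\tilde\theta_n-\theta)$ is bounded in $P_\theta$-probability for almost every $\theta\in K$.

**Assumption B** (Finiteness). For some $m$ and some joint density $q_0^m$, the divergence $D(p_\theta^m\|q_0^m)$ is finite for all $\theta$.

None of our lower bounds uses Assumption B. The families constructed for the upper bounds in Theorems 4, 6 and 8 satisfy both assumptions.

Say that a set of densities has *dimension at most $d$* if it is a countable union of sets whose Hellinger covering numbers at radius $\varepsilon$ are $O(\varepsilon^{-d})$. The infimum of such $d$ is the packing dimension. Countable unions are needed because superefficiency can occur on a countable dense set. Under Assumption A, a subfamily of dimension less than $k$ corresponds to a null set of parameters (Lemma 11).

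For $L\ge2$, define the capped divergence
$$D_L(p\|q)=\int p\,\min\{\log(p/q),L\}\,d\nu .$$
Lemma 10 shows that

$$h^2\le D_L\le D,\qquad P\{p>e^Lq\}\le\frac{D_L(p\|q)}{L-1},\qquad D_f\ge\gamma_f(L)D_L. \tag{3}$$

Our first theorem involves no parametric model.

**Theorem 1.** *For each $\delta>0$ there is a constant $C=C(\delta)$ with the following property. If $r\ge1/4$ and $L\ge Cr$, then for every estimator sequence the set*
$$S=\Big\{p:\ \limsup_{n\to\infty}\mathbb E_p\min\{nD_L(p\|\hat p_n),L\}<r\Big\}$$
*has dimension at most $2r(1+\delta)$.*

**Proof.** Put $\eta=\min\{\delta/7,1/20\}$ and $n_i=\lceil e^{\eta i}\rceil$. We consider only $i$ so large that
$$0<n_{i+1}-n_i\le\eta(1+\eta)n_i .$$
For a positive integer $w$, set
$$R=\frac r\eta+w\eta(1+\eta)r,\qquad \Lambda=\log\frac1\eta+\frac{R+2}{1-4\eta}.$$
Since $r\ge1/4$ and $(1+\eta)/(1-4\eta)<1+7\eta$, we can choose $w$, depending only on $\eta$, so that

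$$\Lambda\le(1+7\eta)\,w\eta r. \tag{4}$$

Then choose $C$ so that $L\ge Cr$ implies

$$L\ge\max\{2,r/\eta\},\qquad \frac{wr}{L}\le\eta,\qquad\frac R{L-1}\le\eta,\qquad 2e^{-L}(1+2w\eta)\le\log2. \tag{5}$$

Call a density $q$ *good for $p$ at stage $i$* if $n_iD_L(p\|q)\le r/\eta$.

*One simulation.* Given $q$, define a distribution $Q_{i,q}$ for $n=n_{i+w}$ observations. Draw the first block of $n_i$ observations independently from $q$. For $j=i,\dots,i+w-1$, compute $\hat p_{n_j}$ from the observations drawn so far, and draw the next $n_{j+1}-n_j$ independently from it.

Suppose that the expectation defining $S$ is at most $r$ at all sample sizes from $n_i$ on, and that $q$ is good for $p$ at stage $i$. We claim that

$$Q_{i,q}\{\hat p_n\text{ is good for }p\text{ at stage }i+w\}\ge e^{-\Lambda}. \tag{6}$$

To prove this, work under $P^n$. Let $q_l$ be the conditional density that $Q_{i,q}$ uses for the $l$th observation, and put
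$$d_l=D_L(p\|q_l),\qquad \sigma_l=P\{p>e^Lq_l\},\qquad Z_l=\min\Big\{\log\frac{p(X_l)}{q_l(X_l)},L\Big\}.$$
Let $\chi_l=1$ in the first block, and let $\chi_l=\mathbf 1\{n_jd_l\le L\}$ for $n_j<l\le n_{j+1}$. The variables $d_l,\sigma_l,\chi_l$ are determined by $X^{l-1}$. By construction,

$$\mathbb E\sum_l\chi_ld_l\le R,\qquad \sum_l\chi_ld_l\le L(1+2w\eta). \tag{7}$$

Set $W=\sum_l\chi_lZ_l$, so that $\mathbb EW\le R$. We also have
$$\mathbb E(e^{-\chi_lZ_l}\mid X^{l-1})\le1+e^{-L}\chi_l\sigma_l.$$
Successive conditioning shows that $\exp(-W-e^{-L}\sum_l\chi_l\sigma_l)$ has expectation at most 1. By (3) and (7), $\sum_l\chi_l\sigma_l\le2(1+2w\eta)$, so (5) gives $\mathbb Ee^{-W}\le2$. Hence $\mathbb EW^-\le2$ and $\mathbb EW^+\le R+2$. By Markov's inequality,

$$P^n\Big\{W\le\frac{R+2}{1-4\eta}\Big\}\ge4\eta. \tag{8}$$

Each of the following events has probability at most $\eta$.

- Some $\chi_l$ vanishes. Markov's inequality in each block bounds the probability by $wr/L$.
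- Some $l$ has $\chi_l=1$ and $p(X_l)>e^Lq_l(X_l)$. By (3) and (7), the probability is at most $R/(L-1)$.
- The estimate $\hat p_n$ is not good at stage $i+w$. On this event $\min\{nD_L,L\}\ge r/\eta$.

Remove these three events from the event in (8). What remains has probability at least $\eta$. On it, $\hat p_n$ is good and $W$ equals the log-likelihood ratio of $P^n$ to $Q_{i,q}$. A change of measure proves (6).

*Restarting.* Fix $i_0$, and let $q^{(0)}$ be the estimate computed from $n_{i_0}$ independent draws from $\nu$. Given $q^{(m)}$, draw a new sample from $Q_{i_0+mw,\,q^{(m)}}$ and let $q^{(m+1)}$ be the resulting estimate. The law of this sequence does not depend on $p$.

For an integer $b\ge1$, let $S(i_0,b)$ consist of those $p$ for which the risk bound $r$ holds from $n_{i_0}$ on, and $q^{(0)}$ is good at stage $i_0$ with probability at least $1/b$. These sets cover $S$. Indeed, under the risk bound $\hat p_{n_{i_0}}$ is good with positive $P^{n_{i_0}}$-probability, and $P\ll\nu$.

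For $p\in S(i_0,b)$, repeated use of (6), together with (3), gives
$$\Pr\{h(p,q^{(m)})\le\varepsilon_m\}\ge b^{-1}e^{-m\Lambda},\qquad \varepsilon_m^2=\frac r{\eta\, n_{i_0+mw}}.$$
For densities more than $2\varepsilon_m$ apart these events are disjoint. So $S(i_0,b)$ is covered by at most $be^{m\Lambda}$ balls of radius $2\varepsilon_m$. Since $\varepsilon_m$ is of order $e^{-mw\eta/2}$, its covering numbers are $O(\varepsilon^{-2\Lambda/(w\eta)})$. Now apply (4). □

**Theorem 2.** *Suppose that Assumption A holds. Let $0<\delta\le1/2$ and $L=C(\delta)k$. Then every estimator sequence satisfies*

$$\limsup_{n\to\infty}\mathbb E_\theta\min\{nD_L(p_\theta\|\hat p_n),L\}\ge(1-\delta)\frac k2\qquad\text{for almost every }\theta. \tag{9}$$

*Consequently, for every divergence loss and every $k\ge1$,*

$$c_f(k)\ge(1-\delta)\,\frac k2\,\gamma_f\big(C(\delta)k\big). \tag{10}$$

**Proof.** Apply Theorem 1 with $r=(1-\delta)k/2$. The densities at which (9) fails have dimension at most $(1-\delta^2)k$, so Lemma 11 applies. Inequality (10) follows from (3). □

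**Remark.** Letting $\delta\to0$ recovers (1) without Assumption B. Theorem 2 also shows that (1) is not caused by rare samples with very large loss. For almost every $\theta$,
$$\limsup_{n\to\infty}P_\theta^n\Big\{nD(p_\theta\|\hat p_n)>(1-2\delta)\frac k2\Big\}\ge\frac{\delta}{2C(\delta)},$$
and the right side does not depend on $k$.

Because the loss in (9) is bounded, the theorem transfers to all divergence losses when likelihood ratios away from 1 are locally negligible. The condition needed is the Lindeberg condition used to exclude Poisson components from limit experiments [see Le Cam (1986)]. It involves no derivatives.

**Assumption L** (Lindeberg). For almost every $\theta$ and every $\varepsilon>0$,
$$(P_\theta+P_{\theta'})\{|p_\theta-p_{\theta'}|>\varepsilon p_{\theta'}\}=o\big(h^2(p_\theta,p_{\theta'})\big)$$
as $h(p_\theta,p_{\theta'})\to0$ with $\theta'\in\Theta$.

**Theorem 3.** *Under Assumptions A and L, every divergence loss and every estimator sequence satisfy $\limsup_n n\mathbb E_\theta D_f(p_\theta\|\hat p_n)\ge k/2$ for almost every $\theta$.*

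**Proof.** Fix $\delta$ and $L$ as in Theorem 2. Choose $0<\varepsilon<1/4$ so that $\varphi\le(1+\delta)f$ on $[1-3\varepsilon,1+3\varepsilon]$. From a countable Hellinger-dense subfamily, select the first member $\tilde p_n$ whose distance to $\hat p_n$ is within $1/n$ of the infimum. Let $q$ be $\hat p_n$ clipped pointwise to $[(1-\varepsilon)\tilde p_n,(1+\varepsilon)\tilde p_n]$. Put $z=\int q\in[1-\varepsilon,1+\varepsilon]$ and $p_n^*=q/z$.

Consider $p=p_\theta$ at which Assumption L holds and the limit superior is finite. Let
$$G=\{|p-\tilde p_n|\le\varepsilon\tilde p_n\},\qquad \zeta_n=\int_{G^c}(p+\tilde p_n).$$
We have $h(p,\tilde p_n)\le2h(p,\hat p_n)+1/n$. By (3), $nh^2(p,\tilde p_n)$ is bounded in probability, and so $n\zeta_n\to0$ in probability.

On $G$, the value $q$ lies between $p$ and $\hat p_n$, and $|p-q|\le3\varepsilon q$. The function $y\mapsto yf(p/y)$ is convex with minimum at $p$. Therefore, on $G$,
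$$q\,\varphi(p/q)\le(1+\delta)\,\hat p_nf(p/\hat p_n).$$
Using $\log z\le z-1$, we obtain
$$\begin{aligned}D_L(p\|p_n^*)&\le\int_Gq\,\varphi(p/q)+\int_G(p-q)+P(G)\log z+L\,P(G^c)\\&\le(1+\delta)D_f(p\|\hat p_n)+(L+3)\zeta_n .\end{aligned}$$
Thus
$$\mathbb E\min\{nD_L(p\|p_n^*),L\}\le(1+\delta)\,n\,\mathbb ED_f(p\|\hat p_n)+o(1).$$
Apply Theorem 2 to $p_n^*$, and let $\delta\to0$ along a sequence. □

We turn to earlier work. Vovk (2009) reviews the history of Le Cam's theorem in regular families. Takatsu and Kuchibhotla (2024) give local minimax bounds for irregular models, with constants that depend on the model. The closest result to ours is Proposition 1 of Barron and Hengartner (1998). The codes built from successive estimates that we use within each simulation appear there, and the counting of disjoint events is Rissanen's.

Haussler and Opper (1997) and Yang and Barron (1999) relate Kullback–Leibler risk to metric entropy. Such results are usually carried over to Hellinger loss by inequalities that require control of the likelihood ratio; see Wong and Shen (1995), who also truncate log-likelihood ratios, and Kaji (2026). In Theorem 1 the restart replaces such control, since large ratios need only be absent during one window of sample sizes at a time.

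The number $\gamma_f$ is known as the best constant in the inequality $D_f\ge cD$ [Sason and Verdú (2016)]. The next section shows that no argument about estimators can improve on this constant as $k\to\infty$. The result is a statistical characterization of Kullback–Leibler loss, which may be compared with the axiomatic ones in Jiao, Courtade, No, Venkat and Weissman (2014).

## 3. Superefficiency at every parameter value

The following family places one signal in a large array of noise, at a position given by the leading digits of $\theta$. Until the position has been found, the estimator reports pure noise. The loss from doing so is governed by $D_f$, while the time needed to find the signal is governed by $D$. The signalling scheme and threshold test are those used by Verdú (1990) to attain capacity per unit cost, here arranged along a tree.

**Theorem 4.** *For each $\delta>0$ there is $C_1=C_1(\delta)$ with the following property. Let $D_f$ be a divergence loss, let $t>0$ with $t\ne1$, and suppose that $k\ge C_1u$, where*
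$$u=\log\Big(e+t+\frac{t\,f(1/t)}{f(t)}\Big).$$
*Then there are a family on a countable sample space, indexed by $[0,1)^k$ and satisfying Assumptions A and B, and estimators $\hat p_n$, such that*
$$n\,\mathbb E_\theta D_f(p_\theta\|\hat p_n)\le(1+\delta)\,\frac k2\,\frac{f(t)}{\varphi(t)}\qquad\text{for all }\theta\text{ and all }n .$$

**Proof.** Fix $0<\eta\le1/20$. Let $P_0$ and $P_1$ be Bernoulli distributions with means $\rho$ and $t\rho$, and put
$$I=D(P_1\|P_0),\qquad F=D_f(P_1\|P_0),\qquad F'=D_f(P_1\times P_0\|P_0\times P_1).$$
As $\rho\to0$, the ratios $I/\rho$, $F/\rho$ and $F'/\rho$ tend to $\varphi(t)$, $f(t)$ and $f(t)+tf(1/t)$. We can therefore fix $\rho$ so that

$$\frac FI\le(1+\eta)\frac{f(t)}{\varphi(t)},\qquad F'\le e^uF,\qquad \frac{dP_1}{dP_0}\le e^u. \tag{11}$$

*The family.* Let $w$ be an integer such that $b=w\log2$ satisfies $\eta b\ge2u$. Put
$$\beta=e^{-2b/k},\qquad m_j=(1-\beta)\beta^{j-1},\quad j\ge1.$$
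Interleave the binary digits of the coordinates of $\theta$, using terminating expansions when there is a choice. Let $v_j(\theta)$ be the string of the first $jw$ digits.

An observation consists of a level $j$, drawn with probability $m_j$, and an array $(\xi_v:v\in\{0,1\}^{jw})$ of independent bits. The bit at $v_j(\theta)$ has law $P_1$, and all others have law $P_0$. If $q_0$ denotes the same distribution with all bits drawn from $P_0$, then $D(p_\theta\|q_0)=I$. So Assumption B holds.

*The estimator.* Put $I_j=nm_jI$, and let $J=J(n)$ be the number of levels with $(1-4\eta)I_j\ge b$. Let $\ell_j(v)$ be the sum of $\log(dP_1/dP_0)(\xi_v)$ over the observations of level $j$. Say that $v$ *passes* if $\ell_j(v)>(1-3\eta)I_j$.

Start from the empty string. For $j=1,\dots,J$, move to the first passing string among the $2^w$ extensions of the current one, and stop if none passes. The estimator uses the known probabilities $m_j$. At each decoded level it places $P_1$ at the decoded string, and it places $P_0$ everywhere else.

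*Decoding errors.* Let $U_j$ be the event that $v_j(\theta)$ does not pass. Let $V_j$ be the event that some other extension of $v_{j-1}(\theta)$ passes. For a wrong string, $\mathbb Ee^{\ell_j(v)}=1$. Hence, for $j\le J$,

$$P_\theta^n(V_j)\le e^{b-(1-3\eta)I_j}\le e^{-\eta I_j}. \tag{12}$$

To bound $U_j$, take $\lambda=\eta/u$ and $g(y)=\lambda+(1-\lambda)y-y^{1-\lambda}$. Both $g$ and $\varphi$ vanish with their first derivatives at 1. For $y\le e^u$,
$$g''(y)=\lambda(1-\lambda)y^{-\lambda}\varphi''(y)\ge\lambda(1-2\eta)\varphi''(y).$$
Thus $g\ge\lambda(1-2\eta)\varphi$ on $[0,e^u]$, and
$$\mathbb E\,e^{-\lambda\ell_j(v_j(\theta))}=\Big(1-m_j\,\mathbb E_{P_0}\,g\big(dP_1/dP_0\big)\Big)^n\le e^{-\lambda(1-2\eta)I_j}.$$
Markov's inequality gives

$$P_\theta^n(U_j)\le e^{-\eta^2I_j/u}. \tag{13}$$

*Assumption A.* Obtain $\tilde\theta_n$ by padding the decoded string with zeros. For $x\ge b/(1-4\eta)$, let $j$ be the number of levels $l$ with $I_l\ge x$. By (12) and (13), the first $j$ levels are decoded correctly except with probability at most
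$$2\sum_{i\ge0}\exp(-\eta^2x\beta^{-i}/u).$$
This tends to 0 as $x\to\infty$, uniformly in $n$ and $\theta$. When these levels are correct, each coordinate of $\tilde\theta_n-\theta$ is at most $2\beta^{j/2}$ in absolute value. Since $I_{j+1}<x$, we have $n\beta^j<x/((1-\beta)I)$. This proves Assumption A.

*The risk.* Level $j$ contributes $0$, $m_jF$ or $m_jF'$ to the loss, according as it is decoded correctly, left undecoded or decoded wrongly. If no $U_j$ or $V_j$ occurs for $j\le J$, the loss is $F\beta^J$. Otherwise consider the first $j$ at which one occurs. If $V_j$ does not occur, decoding stops and the loss is $F\beta^{j-1}$. If $V_j$ occurs, the loss is at most $e^uF\beta^{j-1}$. Consequently,
$$n\,\mathbb E_\theta D_f\le nF\beta^J+\frac{F}{I(1-\beta)}\sum_{j\le J}I_j\big(e^{-\eta^2I_j/u}+e^{u-\eta I_j}\big).$$
For $j\le J$ we have $\eta I_j\ge\eta b\ge2u$, so the second exponential is at most the first. Use $e^{-x}\le x^{-2}$ and $\sum_{j\le J}1/I_j\le1/(b(1-\beta))$ to get

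$$n\,\mathbb E_\theta D_f\le nF\beta^J+\frac FI\cdot\frac{2u^2}{\eta^4b(1-\beta)^2}. \tag{14}$$

Now suppose that $k\ge4u/\eta^4$, and take $w=\lfloor\eta k\rfloor$. Then $\eta k/2\le b\le\eta k$, the requirement $\eta b\ge2u$ holds, and $1-\beta\ge2(1-\eta)b/k$. The first term of (14) is
$$\frac FI\cdot\frac{I_{J+1}}{1-\beta}\le\frac FI\cdot\frac{k/2}{(1-4\eta)(1-\eta)}.$$
The second term is at most $(F/I)\eta k/2$. By (11), the theorem follows on choosing $\eta$ small in terms of $\delta$. □

**Remark.** The densities in this family are bounded above and below relative to $q_0$. If two parameters share exactly $j$ levels, then $D$ and $h^2$ between them are fixed multiples of $\beta^j$. Hence $D$ is proportional to $h^2$ within the family, and the Hellinger covering numbers are of order $\varepsilon^{-k}$. Adding these familiar hypotheses to Assumption A therefore does not restore the constant $k/2$.

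**Theorem 5.** *Let $D_f$ be a divergence loss.*

(i) *For every $k$, $c_f(k)\ge\gamma_fk/2$. Moreover, $c_f(k)/(k/2)\to\gamma_f$ as $k\to\infty$.*

(ii) *The equality $c_f(k)=k/2$ holds for all $k$ if and only if $f\ge\varphi$.*

(iii) *Suppose that $f(t)=O(t^{-a})$ as $t\to0$, for some $a>0$. For each $\delta\in(0,1/2]$ there is $C_2=C_2(f,\delta)$ such that, for $k\ge2C_2$,*
$$(1-\delta)\,\frac k2\,\gamma_f(C_2k)\le c_f(k)\le(1+\delta)\,\frac k2\,\gamma_f(k/C_2).$$
*In particular, $c_f(k)$ is of exact order $k\gamma_f(k)$ as $k\to\infty$.*

**Proof.** The lower bounds follow from (10). Theorem 4 with $t$ fixed gives $\limsup_k2c_f(k)/k\le f(t)/\varphi(t)$. This proves (i), and (ii) follows because $c_f(k)\le k/2$.

For (iii), choose $\delta'>0$ with $(1+\delta')^2\le1+\delta$. Pick $t_0\in(0,1)$ at which $f/\varphi$ is within a factor $1+\delta'$ of its infimum over $(0,1)$. The ratio $tf(1/t)/f(t)$ tends to 1 as $t\to1$, so it is bounded on compact subsets of $(0,\infty)$. It is $O(t^{a+1})$ at infinity. Hence there is a constant $c$ such that $u\le cL$ whenever $L\ge2$ and $t_0\le t\le e^L$.

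Take $C_2\ge\max\{C(\delta),cC_1(\delta')\}$ and $L=k/C_2$. Theorem 4 then applies to all such $t\ne1$, and taking the infimum gives the upper bound. The last assertion holds because $\gamma_f(L)$ is nonincreasing and $(L-1)\gamma_f(L)$ is nondecreasing (Lemma 10). □

The counterpart of coding redundancy for a general loss is cumulative risk. Here the answer is exact for each $k$.

**Theorem 6.** *Let $D_f$ be a divergence loss and let $k\ge1$. Under Assumption A, every estimator sequence satisfies*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=0}^{N-1}\mathbb E_\theta D_f(p_\theta\|\hat p_n)\ge\gamma_f\,\frac k2\qquad\text{for almost every }\theta .$$
*For every $c>\gamma_fk/2$, there are a family indexed by $[0,1)^k$, satisfying Assumptions A and B, and estimators for which the limit superior is less than $c$ at every $\theta$.*

**Proof.** We use Rissanen's bound in the form given by Barron and Hengartner (1998, Proposition 1). Under Assumption A, any joint densities $q^N$ satisfy $\limsup_N D(p_\theta^N\|q^N)/\log N\ge k/2$ almost everywhere. The first assertion follows from this, the chain rule and $D_f\ge\gamma_fD$.

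For the second, use the construction of Theorem 4 with $k$ fixed. Take $w$ so large that $\eta b\ge2u$ and the second term of (14) is at most $\eta F/I$. By the definition of $J(n)$,
$$\sum_{n=1}^N\beta^{J(n)}=\sum_jm_j\,\#\{1\le n\le N:J(n)<j\}\le\sum_j\min\Big\{Nm_j,\frac b{(1-4\eta)I}\Big\}.$$
Split the last sum at $j=k\log N/(2b)$. This bounds it by $k\log N/(2(1-4\eta)I)+O(1)$. By (14), the limit superior is at most
$$\frac FI\Big(\frac{k}{2(1-4\eta)}+\eta\Big).$$
Choose $f(t)/\varphi(t)$ close to $\gamma_f$ and $\eta$ small, and use (11). □

**Example.** For power divergences with $\alpha>1$, the individual risk bound already fails at $k=2$ in a familiar model. Map $[0,1]$ onto $[0,1]^2$ by the Hilbert curve, which is Hölder continuous of order $1/2$. Let $P_\theta$ be uniform on $[z,z+1]$, where $z$ is the smallest preimage of $\theta$. Since $z$ is estimable at rate $1/n$, Assumption A holds.

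The interval $[\max X_i-1,\min X_i]$ contains $z$. Its length $\Delta$ has $\mathbb E\Delta=2/(n+1)$ and $\mathbb E\Delta^2=O(n^{-2})$. Given $\Delta$, the relative position of $z$ in it is uniform. Let $\pi(x)$ be the fraction of points $y$ in this interval for which $x\in[y,y+1]$. Following Corcuera and Giummolè (1999), take $\hat p_n=\pi^{1/\alpha}/Z$, where $Z=1+\Delta(\alpha-1)/(\alpha+1)$. The risk given $\Delta$ is $(Z^\alpha-1)/(\alpha(\alpha-1))$. It follows that $c_{f_\alpha}(2)\le2/(\alpha+1)<1$.

## 4. The constant $s_f/e$

For losses of finite slope, $\gamma_f=0$. We now find the level of risk below which an estimator is nevertheless confined to a finite-dimensional set. The factor $1/e$ is the maximum of $xe^{-x}$, and arises from an event of probability $x/n$ that the sample misses. The same mechanism appears in lower bounds for noiseless classification [Devroye and Lugosi (1995)]. The task here is to obtain this bound from large dimension alone.

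**Theorem 7.** *Let $D_f$ be a divergence loss and let $0<r<s_f/e$. There is a finite $d=d(f,r)$ such that, for every sample space and every estimator sequence, the set*
$$\Big\{p:\ \limsup_{n\to\infty}n\,\mathbb E_pD_f(p\|\hat p_n)<r\Big\}$$
*has dimension at most $d$.*

**Proof.** If $s_f=\infty$, then $L\gamma_f(L)\to\infty$ by Lemma 10. For large $L$, the result follows from (3) and Theorem 1, with $\max\{r/\gamma_f(L),1/4\}$ in place of $r$.

Suppose that $s=s_f<\infty$. Let $S_N$ be the set of $p$ with $n\mathbb E_pD_f\le r$ for all $n\ge N$. We shall find $M_0=M_0(f,r)$ such that, for all sufficiently small $\varepsilon$, any densities $p_1,\dots,p_M\in S_N$ with pairwise Hellinger distances in $(\varepsilon,4\varepsilon]$ satisfy $M\le M_0$.

This suffices. Each subset of $S_N$ of diameter at most $4\varepsilon$ is then covered by $M_0$ sets of diameter at most $2\varepsilon$. Iteration and separability give dimension at most $\log_2M_0$.

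*Constants.* Put $\kappa=\gamma_f(2)$, so that $D_f\ge\kappa h^2$, and put $a=\kappa/(64r)$. Choose $\eta\in(0,1)$, $T\ge1$ and an integer $J\ge1$ such that

$$\frac r{(1-\eta)^3s}\le\frac1e-2\eta,\qquad f(t)>(1-\eta)st\ \text{ for }t\ge T,\qquad 64(1-\eta)^J<a. \tag{15}$$

Thresholds $4T=B_0<B_1<\dots<B_J$, depending only on $f$ and $r$, will be chosen below.

Let $\bar p=M^{-1}\sum_ip_i$, and define
$$A_{ij}=\{p_i>B_j\bar p\},\qquad m_{ij}=P_i(A_{ij}).$$
By convexity, $h^2(p_i,\bar p)\le16\varepsilon^2$. On $A_{ij}$ we have $(\sqrt{p_i}-\sqrt{\bar p})^2\ge p_i/4$, so $m_{ij}\le64\varepsilon^2$. Since $2p_i-\bar p$ integrates to 1 and is positive on $A_{ij}$,
$$\int_{A_{ij}^c}\frac{p_i^2}{\bar p}\le1+\int_{A_{ij}^c}\frac{(p_i-\bar p)^2}{\bar p}\le1+4B_jh^2(p_i,\bar p)\le1+64B_j\varepsilon^2 .$$
Thus, if $E$ is an event on which no observation falls in $A_{ij}$, the Cauchy–Schwarz inequality gives

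$$\bar P^n(E)\ge P_i^n(E)^2\exp(-64B_jn\varepsilon^2). \tag{16}$$

*Indices with $m_{iJ}\le a\varepsilon^2$.* Take $n=\lceil8r/(\kappa\varepsilon^2)\rceil$. For small $\varepsilon$ we have $n\ge N$ and $n\varepsilon^2\le16r/\kappa$. Let $E_i$ be the event that the sample misses $A_{iJ}$ and $h(p_i,\hat p_n)<\varepsilon/2$. The first condition fails with probability at most $1/4$, and the second with probability at most $1/2$. So $P_i^n(E_i)\ge1/4$. The events $E_i$ are disjoint. By (16), the number of these indices is at most
$$M_1=16\exp(1024B_Jr/\kappa).$$

*Indices with $m_{iJ}>a\varepsilon^2$.* By (15), each such $i$ has some $j<J$ with
$$m_{i,j+1}\ge(1-\eta)m_{ij}.$$
Choose also an integer $n$ with $1-\eta\le nm_{ij}\le1$. All the masses $m_{ij}$ lie in $(a\varepsilon^2,64\varepsilon^2]$. For small $\varepsilon$, we can therefore take $n$ from a rounded geometric grid of at most $N_0=N_0(a,\eta)$ integers, all at least $N$. Group the indices by the pair $(j,n)$, and fix one group.

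For $i$ in this group, let $E_i$ be the event that the sample misses $A_{ij}$ and
$$D_f(p_i\|\hat p_n)\le(1-\eta)^2s\,m_{ij}.$$
For small $\varepsilon$, the first condition has probability $(1-m_{ij})^n\ge e^{-1}-\eta$. By Markov's inequality and (15), the second fails with probability at most $e^{-1}-2\eta$. So $P_i^n(E_i)\ge\eta$, and (16) yields

$$\bar P^n(E_i)\ge\eta^2\exp(-64B_j/a). \tag{17}$$

We next show that few of these events can occur together. Write $A=A_{i,j+1}$, $m=P_i(A)$ and $y=\int_A\hat p_n$. By Jensen's inequality, $D_f(p_i\|\hat p_n)\ge yf(m/y)$. If $y\le m/T$, this exceeds $(1-\eta)sm\ge(1-\eta)^2sm_{ij}$. Hence $y>m/T$ on $E_i$.

Put $g=(\sqrt{\hat p_n}-\sqrt{\bar p})^2$, which does not depend on $i$. We have $\hat p_n\le2\bar p+2g$ and $\bar P(A)\le m/(4T)$. Therefore, on $E_i$,
$$\int_{A_{i,j+1}}g\ge\frac m{4T}\ge\frac{a\varepsilon^2}{4T}.$$
Also on $E_i$,
$$\int g\le2h^2(p_i,\hat p_n)+2h^2(p_i,\bar p)\le c_1\varepsilon^2,\qquad c_1=128s/\kappa+32 .$$
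Since $\sum_ip_i=M\bar p$, no point lies in more than $M/B_{j+1}$ of the sets $A_{i,j+1}$. Summing over the events that occur, we see that any sample belongs to at most $4Tc_1M/(aB_{j+1})$ of the $E_i$. By (17), the group has at most
$$\frac{4Tc_1}{a\eta^2}\cdot\frac{\exp(64B_j/a)}{B_{j+1}}\cdot M$$
members.

Choose the thresholds successively so that this is at most $M/(2JN_0)$. There are at most $JN_0$ groups, so together they contain at most $M/2$ indices. It follows that $M\le2M_1$. □

**Theorem 8.** *For every divergence loss, $c_f(k)\le s_f/e$ for all $k$, and $c_f(k)\to s_f/e$ as $k\to\infty$. For each $k$, there are a single family indexed by $[0,1)^k$, satisfying Assumptions A and B, and a single estimator sequence such that, for every loss of finite slope,*

$$\limsup_{n\to\infty}\ \sup_\theta\ n\,\mathbb E_\theta D_f(p_\theta\|\hat p_n)\le\frac{s_f}e. \tag{18}$$

**Proof.** Theorem 7 and Lemma 11 give $c_f(k)\ge r$ whenever $0<r<s_f/e$ and $k>d(f,r)$. It remains to prove (18).

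Put $m_j=2^{-j^2-1}$ for $j\ge1$. These numbers sum to less than $1/3$. Let $d_j$ be a nondecreasing sequence of positive integers. With probability $m_j$, an observation reports the level $j$ and the first $d_j$ binary digits of each coordinate of $\theta$. With the remaining probability it reports only the level $0$.

Let $J$ be the highest level observed, and put $\tau=\sum_{j>J}m_j\le2m_{J+1}$. The data determine $p_\theta$ on all levels up to $J$. Let $\hat p_n$ be this part of $p_\theta$, divided by $1-\tau$. Then
$$D_f(p_\theta\|\hat p_n)=s_f\tau+f(1-\tau)=s_f\tau+O(\tau^2).$$
With $x_j=nm_j$, we have
$$n\,\mathbb E\tau\le\sum_jx_je^{-x_j},\qquad \mathbb E\tau^2\le\frac4{n^2}\sum_jx_j^2e^{-x_j}=O(n^{-2}).$$
Fix $K>1$. In the first sum, the terms with $x_j>K$ total at most $2/K$, and so do those with $x_j<1/K$. Because $x_j/x_{j+1}=2^{2j+1}$, for large $n$ at most one term remains. That term is at most $1/e$. Letting $K\to\infty$ proves (18).

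Take $d_j=(j+1)^2$. The observed digits determine each coordinate to within $4m_{J+1}\le4\tau$, so Assumption A holds. The divergence from the distribution with uniformly random digits is $k\log2\sum_jm_jd_j<\infty$, so Assumption B holds. □

**Remark 1.** The classical bound fails for reversed Kullback–Leibler loss in every dimension, since $1/e<1/2$. It fails for squared Hellinger distance in every dimension $k\ge2$, since $1/e<k/4$.

**Remark 2.** Theorems 7 and 8 also hold for total variation distance, with constant $1/e$. The proofs for finite slope apply with $f(t)=(t-1)^+$, $s=1$ and $\kappa=1/2$.

## 5. A consequence for nonparametric estimation

Barron and Hengartner (1998, Theorem 9) bound nonparametric rates by Hellinger entropy, under the condition that $D$ is locally at most a multiple of $h^2$. It has long been understood that entropy alone need not govern Hellinger risk; see Birgé (1986). The preceding results locate the exact level of risk at which entropy ceases to be a constraint. Below $s_f/(en)$, Theorem 7 forces finite dimension. At that level, arbitrarily large entropy is possible.

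**Theorem 9.** *Let $D_f$ be a divergence loss of finite slope, and let $H:(0,1]\to[0,\infty)$ be nonincreasing. There are a family $\mathscr P$ on a countable sample space and estimators such that*
$$\limsup_{n\to\infty}\ \sup_{p\in\mathscr P}\ n\,\mathbb E_pD_f(p\|\hat p_n)\le s_f/e .$$
*Moreover, whenever $\mathscr P$ is written as a countable union, one of the pieces has Hellinger entropy at least $H(\varepsilon)$ for all sufficiently small $\varepsilon$.*

**Proof.** Put $\varepsilon_j=\sqrt{m_j}/2$. Use the family of Theorem 8 with $k=1$ and $d_j=j+\lceil2H(\varepsilon_{j+1})\rceil$. The proof of (18) does not depend on the choice of $d_j$.

In any countable decomposition, one piece corresponds to a parameter set of outer Lebesgue measure $\mu>0$. This set meets at least $\mu2^{d_j}$ dyadic intervals of length $2^{-d_j}$. Densities from different intervals are at Hellinger distance at least $\sqrt{2m_j}>2\varepsilon_j$. For $\varepsilon_{j+1}\le\varepsilon<\varepsilon_j$, the entropy of the piece is therefore at least $d_j\log2+\log\mu$. This exceeds $H(\varepsilon)$ for large $j$. □

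## APPENDIX: TECHNICAL LEMMAS

**Lemma 10.** *The inequalities in (3) hold for $L\ge2$, and $(L-1)\gamma_f(L)$ is nondecreasing on $[2,\infty)$. If $s_f=\infty$, then $L\gamma_f(L)\to\infty$.*

**Proof.** Let $\psi(t)=\varphi(t)$ for $t\le e^L$, and let $\psi(t)=(L-1)t+1$ for $t>e^L$. Then $D_L=\int q\,\psi(p/q)$, with integrand $(L-1)p$ where $q=0$. The inequality $\log t\ge2(1-t^{-1/2})$ gives $\varphi(t)\ge(\sqrt t-1)^2$. Hence
$$(\sqrt t-1)^2\le\psi(t)\le\varphi(t),$$
which proves the first assertion of (3). Integrating only over $\{p>e^Lq\}$ proves the second.

For $t>B=e^L$, convexity gives
$$f(t)\ge f(B)\frac{t-1}{B-1}\ge\gamma_f(L)\,\psi(B)\frac{t-1}{B-1}\ge\gamma_f(L)\,\psi(t).$$
The last step compares two linear functions that agree at $B$. Thus $f\ge\gamma_f(L)\psi$ everywhere, which proves the third assertion.

If $L'\ge L$, then $\psi\ge\varphi\cdot(L-1)/(L'-1)$ on $[0,e^{L'}]$. This gives the monotonicity. Finally, $\varphi(t)\le Lt$ on $[1,e^L]$, so for $2\le L_0\le L$,
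$$L\gamma_f(L)\ge\min\Big\{L\gamma_f(L_0),\ \inf_{t>e^{L_0}}f(t)/t\Big\}.$$
Let $L\to\infty$ and then $L_0\to\infty$. □

**Lemma 11.** *Suppose that Assumption A holds and that $\{p_\theta:\theta\in S\}$ has dimension at most $d<k$. Then $S$ has Lebesgue measure $0$.*

**Proof.** After removing a null set and taking a countable decomposition, we may assume that the Hellinger covering numbers are $O(\varepsilon^{-d})$, and that for one estimator sequence and one constant $c$,
$$P_\theta^n\{\sqrt n\,\|\tilde\theta_n-\theta\|\le c\}\ge3/4\qquad\text{for all }\theta\in S\text{ and all }n.$$
If $\theta,\theta'\in S$ and $nh^2(p_\theta,p_{\theta'})<1/4$, the total variation distance between $P_\theta^n$ and $P_{\theta'}^n$ is less than $1/2$. The displayed events for $\theta$ and $\theta'$ must then intersect, so $\|\theta-\theta'\|\le2c/\sqrt n$. Consequently $S$ is covered by $O(n^{d/2})$ sets of diameter at most $2c/\sqrt n$. Its outer measure is $O(n^{(d-k)/2})$, which tends to 0. □

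## REFERENCES

ALI, S. M. and SILVEY, S. D. (1966). A general class of coefficients of divergence of one distribution from another. *J. Roy. Statist. Soc. Ser. B* **28** 131–142.

BARRON, A. and HENGARTNER, N. (1998). Information theory and superefficiency. *Ann. Statist.* **26** 1800–1825.

BIRGÉ, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

CORCUERA, J. M. and GIUMMOLÈ, F. (1999). A generalized Bayes rule for prediction. *Scand. J. Statist.* **26** 265–279.

CSISZÁR, I. (1967). Information-type measures of difference of probability distributions and indirect observations. *Studia Sci. Math. Hungar.* **2** 299–318.

DEVROYE, L. and LUGOSI, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition* **28** 1011–1018.

HAUSSLER, D. and OPPER, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25** 2451–2492.

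JIAO, J., COURTADE, T., NO, A., VENKAT, K. and WEISSMAN, T. (2014). Information measures: the curious case of the binary alphabet. *IEEE Trans. Inform. Theory* **60** 7616–7626.

KAJI, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

LE CAM, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes estimates. *Univ. California Publ. Statist.* **1** 277–330.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

RISSANEN, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **30** 629–636.

RISSANEN, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14** 1080–1100.

SASON, I. and VERDÚ, S. (2016). $f$-divergence inequalities. *IEEE Trans. Inform. Theory* **62** 5973–6006.

TAKATSU, K. and KUCHIBHOTLA, A. K. (2024). Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

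VERDÚ, S. (1990). On channel capacity per unit cost. *IEEE Trans. Inform. Theory* **36** 1019–1030.

VOVK, V. (2009). Superefficiency from the vantage point of computability. *Statist. Sci.* **24** 73–86.

WONG, W. H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
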